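\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{exam}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{The approximation bound for weighted maximin dispersion over the
$\ell_p$-ball: one projection suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given $m$ weighted sites in $\mathbb R^n$, one seeks a point of the unit
$\ell_p$-ball ($2\le p\le\infty$) whose least weighted squared Euclidean
distance to the sites is as large as possible. Wu, Xia and Wang proved that
sampling sign vectors achieves the approximation bound
$\frac{1-\sqrt{(2/n)\ln(m/\rho)}}{2}$, where $\rho\in(0,1)$ is a parameter.
We give a simpler proof of their theorem, with the same constant and the same
strict inequality. One orthogonal projection compares the output directly with
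every feasible point, and shows that the constant comes from the half-angle
formula.

\medskip\noindent
{\bf Keywords} Maximin dispersion $\cdot$ Approximation algorithm $\cdot$
Dunkl--Williams inequality

\noindent
{\bf Mathematics Subject Classification} 90C26 $\cdot$ 90C47 $\cdot$ 68W25
\end{abstract}

\section{Introduction}

Approximation bounds for nonconvex quadratic programs are usually proved by
comparing both the output and the optimum with a third quantity, often
suggested by a convex relaxation. This note treats a case in which a direct
comparison is easier.

For $2\le p\le\infty$, sites $x^1,\ldots,x^m\in\mathbb R^n$ and positive
weights $\omega_1,\ldots,\omega_m$, the weighted maximin dispersion problem
over the $\ell_p$-ball is
\[
{\rm (P)}\qquad
\max_{\|x\|_p\le1}\Big\{f(x):=\min_{1\le i\le m}\omega_i\|x-x^i\|_2^2\Big\}.
\]
It is NP-hard for $p=\infty$ \cite{HLTW} and for $p=2$ \cite{WX}.

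Haines, Loeppky, Tseng and Wang \cite{HLTW} rounded a semidefinite relaxation
with random signs. For $p=\infty$ this gave the approximation bound
\begin{equation}\label{bd}
\frac{1-O\big(\sqrt{\ln(m)/n}\big)}{2}.
\end{equation}
Wang and Xia \cite{WX} noticed that the relaxation need not be solved in that
case, and they obtained (\ref{bd}) for $p=2$ by sampling from the sphere. Wu,
Xia and Wang \cite{WXW} then proved (\ref{bd}) for all $p\ge2$, following the
pattern of \cite[Theorem 4.4]{WX}. Their argument is elementary, and it is the
simplest earlier proof that we know.

We prove the theorem of \cite{WXW} by a shorter, geometric argument. The point
is that a feasible vector of greatest Euclidean length, making an angle of at
least $\theta$ with every site, attains at least $\sin^2(\theta/2)$ times the
optimal value. The underlying geometric fact is classical: it is the inner
product case of the inequality of Dunkl and Williams \cite{DW}, and we derive
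it in one line inside the proof. Our contribution is its application to (P),
which we have not seen elsewhere.

Section 2 recalls the algorithm, the theorem and the existing analysis. The new
proof is in Section 3. Section 4 gives examples in which our estimate is an
equality, and Section 5 concludes.

We write $\|\cdot\|$ for the Euclidean norm and $v({\rm P})$ for the optimal
value of (P), and we read $1/\infty$ as $0$. Note that $v({\rm P})>0$, because
the ball contains a point that is not a site.

\section{Approximation bound based on an intermediate quantity}

This section describes the result of \cite{WXW}. It concerns the following
method, which is Algorithm 2 there.

\begin{center}
\fbox{\parbox{0.9\textwidth}{
{\bf Algorithm 1: Sign sampling \cite{WXW}.}
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Choose $\rho\in(0,1)$ and put $\alpha=\sqrt{2\ln(m/\rho)}>0$.
\item Draw independent uniform samples $\xi\in\{-1,1\}^n$. Accept the first one
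with $(x^i)^T\xi<\alpha\|x^i\|$ for every nonzero site $x^i$.
\item Return $\widetilde x=n^{-1/p}\xi$.
\end{enumerate}}}
\end{center}

\begin{remark}
Step 2 terminates almost surely, by the standard tail estimate also used in
\cite{HLTW,WX,WXW}. For a unit vector $b$, Markov's inequality and
$\cosh z\le e^{z^2/2}$ give
\[
\Pr(b^T\xi\ge\alpha)\le e^{-\alpha^2}\prod_{j=1}^n\cosh(\alpha b_j)
\le e^{-\alpha^2/2}=\frac{\rho}{m}.
\]
By the union bound, each sample is accepted with probability at least $1-\rho$.
\end{remark}

The statement to be proved is the following.

\begin{thm}[{\cite[Theorem 3]{WXW}}]\label{main}
For $2\le p\le\infty$, every output $\widetilde x$ of Algorithm 1 satisfies
\[
v({\rm P})\ge f(\widetilde x)>
\frac{1-\sqrt{\frac2n\ln(m/\rho)}}{2}\cdot v({\rm P}).
\]
\end{thm}

The proof in \cite{WXW} passes through the quantity
$Q_i=n^{1-2/p}+\|x^i\|^2$. Two chains of inequalities establish
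\[
\|\widetilde x-x^i\|^2\ge\Big(1-\frac{\alpha}{\sqrt n}\Big)Q_i
\qquad\mbox{and}\qquad v({\rm P})\le2\omega_iQ_i .
\]
Each chain expands a squared distance, bounds the cross term, and absorbs it by
means of $2ab\le a^2+b^2$. Each is followed by a separate estimate for a site
at the origin. Combining the two chains uses $\alpha\le\sqrt n$; for larger
$\alpha$ the lower bound in the theorem is trivial.

\section{Approximation bound by direct comparison}

We now compare $\widetilde x$ with an arbitrary feasible point. None of the
estimates of Section 2 is used.

\begin{proof}[Proof of Theorem \ref{main}]
Since $\|\widetilde x\|_p=1$, we have $v({\rm P})\ge f(\widetilde x)$. Write
$\widetilde x=ru$ and $x^i=s_iu^i$, with lengths $r=n^{1/2-1/p}$ and
$s_i=\|x^i\|$ and unit vectors $u=\xi/\sqrt n$ and $u^i$ (take $u^i=-u$ if
$x^i=0$). Step 2 says that $t:=\max_i u^Tu^i<\alpha/\sqrt n$.

Let $x$ be feasible. The power mean inequality
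$n^{-1/2}\|x\|\le n^{-1/p}\|x\|_p$ gives $\|x\|\le r$, so $\|x-x^i\|\le r+s_i$.
Since $\|u\|=\|u^i\|$, the two summands in
\begin{equation}\label{split}
\widetilde x-x^i=(r+s_i)\,\frac{u-u^i}{2}+(r-s_i)\,\frac{u+u^i}{2}
\end{equation}
are orthogonal. Dropping the second, we get
\begin{equation}\label{key}
\|\widetilde x-x^i\|^2\ \ge\ \frac{1-u^Tu^i}{2}\,(r+s_i)^2
\ \ge\ \frac{1-t}{2}\,\|x-x^i\|^2 .
\end{equation}
Multiply by $\omega_i$, minimize over $i$, and maximize over $x$. As $t\le1$
and $v({\rm P})>0$, the result is
\[
f(\widetilde x)\ \ge\ \frac{1-t}{2}\,v({\rm P})
\ >\ \frac{1-\alpha/\sqrt n}{2}\,v({\rm P}). \qedhere
\]
\end{proof}

\begin{remark}
The first inequality in (\ref{key}) can be seen without calculation. The point
$(\widetilde x-x^i)/(r+s_i)$ lies on the chord of the unit sphere from $u$ to
$-u^i$, and no point of this chord is nearer to the center than its midpoint
$(u-u^i)/2$. This is the Dunkl--Williams inequality \cite{DW},
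\[
\|a-b\|\ge\frac{\|a\|+\|b\|}{2}\,
\bigg\|\frac{a}{\|a\|}-\frac{b}{\|b\|}\bigg\|
\qquad(a,b\in\mathbb R^n\setminus\{0\}).
\]
Its formulation through convex combinations of unit vectors appears, for
example, in \cite{TK}.
\end{remark}

\begin{remark}\label{general}
Put $t=\cos\theta$, so that $\theta$ is the smallest angle between $u$ and the
vectors $u^i$. The proof gives
\begin{equation}\label{angle}
f(\widetilde x)\ge\sin^2(\theta/2)\cdot v({\rm P}),
\end{equation}
and for this it uses only that no feasible vector is longer than
$\widetilde x$. Hence (\ref{angle}) holds over any compact feasible set, for
any nonzero feasible $\widetilde x$ of greatest Euclidean norm. In particular,
it applies to the sphere sampling algorithm of \cite{WX}.
\end{remark}

\section{Tight examples}

The term dropped from (\ref{split}) vanishes when $s_i=r$, which shows where to
look for extremal instances. The examples below are not needed for
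Theorem \ref{main}.

Assume $\alpha\le\sqrt n$, and let $\beta=(1-\alpha/\sqrt n)/2$ be the constant
of the theorem. Fix a sign vector $\xi$ and put $\widetilde x=n^{-1/p}\xi$. Let
all weights be $1$, and let all sites equal one feasible point $y$ with
$\|y\|=r$. Then $v({\rm P})=4r^2$, attained at $-y$, while
$f(\widetilde x)=2r^2(1-t)$ with $t=\widetilde x^Ty/r^2$. Thus (\ref{angle}) is
an equality. The point $\widetilde x$ is a possible output of Algorithm 1
exactly when $(1-t)/2>\beta$.

\begin{exam}
For $p=2$ and $n\ge2$, the point $y$ may be any unit vector, so $t$ may be
taken arbitrarily close to $\alpha/\sqrt n$ from below. Hence no constant
larger than $\beta$ is valid for all instances and all outputs.
\end{exam}

\begin{exam}
For any $2\le p\le\infty$, obtain $y$ from $\widetilde x$ by changing
$k=\lfloor n\beta\rfloor+1$ signs. Then
\[
\frac{f(\widetilde x)}{v({\rm P})}=\frac{1-t}{2}=\frac kn
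\in\Big(\beta,\ \beta+\frac1n\Big].
\]
As a guarantee for every output, $\beta$ is therefore within $1/n$ of the best
possible.
\end{exam}

\section{Conclusions}

The theorem of Wu, Xia and Wang follows from the orthogonal decomposition
(\ref{split}), the triangle inequality, and the comparison of the $\ell_2$- and
$\ell_p$-norms that they also use. The intermediate quantity, both absorption
steps, the extra estimates at the origin and the condition on the sign of the
constant are no longer needed.

The question of a similar bound for $1\le p<2$, raised in \cite{WXW}, is not
settled by this argument. In that range the longest feasible vectors are the
$2n$ signed coordinate vectors, and (\ref{angle}) says nothing when all of them
are sites. For $p=1$, the decision problem was recently shown to be strongly
NP-complete \cite{LXX}.

\end{document}
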